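# Limits of Greedy Matrix Recovery with Subspace Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMiRA is the low-rank matrix analogue of CoSaMP. Ardakani, Daei and Haddadi incorporate prior subspaces by running it on a weighted version $\mathcal B$ of the measurement operator $\mathcal A$, and they state convergence when $\delta_{4r}(\mathcal B)<0.4782$. We bound how far this guarantee can be improved. First, for all large $r$, all weights and all priors, the constant cannot exceed $0.615$. This includes ADMiRA itself. Second, for strong weights no isometry condition on $\mathcal A$ can replace the hypothesis. Let $r\ge4$, let the weight ratio $w$ be fixed and sufficiently small, and take least squares over the span of the selected atoms. The algorithm then fails to converge for operators with arbitrarily small $\delta_{4r}(\mathcal A)$, even with an exact prior, while unweighted ADMiRA succeeds. For every $w\le1/3$, the same happens with principal angles below $\arctan 2w$. Third, if least squares is taken over the full row and column spaces of the atoms and $w\le1/3$, the best threshold on $\delta_{4r}(\mathcal A)$ valid for all priors lies between $0.97w^4$ and $6.75w^4$. The examples are noiseless, start from zero, and use specially constructed operators on $n\times n$ matrices with $n\ge6r$.

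## I. Introduction

In collaborative filtering and seismic interpolation, one seeks a rank-$r$ matrix $X\in\mathbb R^{n\times n}$ from measurements $y=\mathcal A(X)$. Often, $r$-dimensional estimates $\widetilde{\mathcal U},\widetilde{\mathcal V}$ of its column and row spaces are also available. Ardakani, Daei and Haddadi [1] encode them in positive definite matrices $Q_U,Q_V$ and apply the greedy method ADMiRA [2] to

$$\min_Z\ \operatorname{rank}(Z)\quad\text{s.t.}\quad y=\mathcal B(Z):=\mathcal A(Q_U^{-1}ZQ_V^{-1}).$$

Their algorithm GRMSPI has a separate weight for each principal direction. Their algorithm RMSPI has one weight for each subspace, and its basic case is, up to scaling,

$$Q_U=wP_{\widetilde{\mathcal U}}+P_{\widetilde{\mathcal U}^\perp},\qquad Q_V=wP_{\widetilde{\mathcal V}}+P_{\widetilde{\mathcal V}^\perp},\qquad 0<w<1. \tag{1}$$

Their main theorem states convergence when the rank restricted isometry constant satisfies $\delta_{4r}(\mathcal B)<0.4782$. They conclude that prior information weakens the isometry requirement.

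We ask how large this constant can be, and what the weights do to the requirement on $\mathcal A$, the operator that actually takes the measurements.

### A. Contributions

The least squares step of [1] has two readings, which we call the *span version* and the *core version* (Section II). We assume $n\ge6r$ throughout.

1. *A ceiling for the constant.* For large $r$, both versions can stall with $\delta_{4r}(\mathcal B)\le0.615$, whatever the weights and the prior.
2. *Weights can remove every guarantee.* For $r\ge4$ and $w\le1/3$, the span version can fail with $\mathcal A$ arbitrarily close to an isometry. For sufficiently small $w$, this holds with an exact prior.
3. *Complete failure with an exact prior.* For $r\ge2$ and every $w<1$, the span version can return estimates orthogonal to $X$ on an operator for which nuclear norm minimization succeeds without any prior.
4. *Matching bounds for the core version.* For $w\le1/3$, we determine its threshold over all priors to within a factor of $7$. It has order $w^4$.

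### B. Related Works and Key Differences

Lee and Bresler [2] extend CoSaMP [3] to matrices and prove that the noiseless error halves in each iteration when $\delta_{4r}\le0.04$. Kyrillidis and Cevher [4] analyze a variant with a different selection rule under $\delta_{3r}<0.2267$.

The constant $0.4782$ comes from the analysis of CoSaMP by Foucart and Rauhut [5]. For sparse vectors, Zhao and Luo [6] raise it to $0.5102$ and ask for the optimal value. All of these are sufficient conditions. We know of no earlier nontrivial ceiling for ADMiRA, RMSPI or GRMSPI. Our proofs neither use nor verify the theorem of [1].

Cai and Zhang [7] prove that nuclear norm minimization recovers every rank-$r$ matrix when $\delta_{4r}<\sqrt3/2$, and that this is sharp. Zhang [8] obtains the same threshold for the matrix LASSO. Zhang, Sojoudi and Lavaei [9] find the sharp constant $1/2$ for spurious second-order points in factorized rank-one recovery. From [7] and [9] we borrow the idea of prescribing $\mathcal A^*\mathcal A$ so that a chosen point is bad. Here the algorithm must also reach that point from zero.

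Eftekhari, Yang and Wakin [10] show that the weights (1), with an accurate prior, do relax the isometry condition for nuclear norm minimization. The greedy method behaves differently. Its selection step favors the prior, but its pruning step ranks the singular values of $Q_UXQ_V$, in which components along the prior have been shrunk.

### C. Outline and Notations

Section II describes the algorithm and Section III states the results. Section IV evaluates them at weights used in [1]. The proofs are in the appendices.

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\sigma_i$ for singular values, and $\mathcal I$ for the identity operator. For matrices $M,N$, define the self-adjoint operator

$$(M\odot N)(Z)=\langle M,Z\rangle N+\langle N,Z\rangle M .$$

Its norm is $\|M\|_F\|N\|_F$ when $M\perp N$. A *flat block of size $d$* is $I_d/\sqrt d$ placed on $d$ diagonal positions.

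## II. Algorithm Formulation

**Definition 1.** The *atoms* of $M$ are the matrices $u_iv_i^T$ with $\sigma_i>0$ in a singular value decomposition (SVD) $M=\sum_i\sigma_iu_iv_i^T$.

Put $Z^\star=Q_UXQ_V$ and $\mathcal H=\mathcal B^*\mathcal B$.

**Algorithm 1** ([1], without its stopping test). Set $Z^0=0$. For $k=1,2,\dots$:

1. Compute $G^k=\mathcal B^*(y-\mathcal BZ^{k-1})=\mathcal H(Z^\star-Z^{k-1})$.
2. Let $\Psi^k$ consist of the $2r$ leading atoms of $G^k$ and the atoms of $Z^{k-1}$.
3. Let $\widetilde Z^k$ minimize $\|y-\mathcal BZ\|_2$ over the subspace $L^k$ defined below.
4. Let $Z^k$ be a rank-$r$ truncated SVD of $\widetilde Z^k$, and put $X^k=Q_U^{-1}Z^kQ_V^{-1}$.

In the *span version*, $L^k=\operatorname{span}\Psi^k$. This is the algorithm printed in [1], and for $Q_U=Q_V=I$ it is ADMiRA.

In the *core version*, $L^k=\{UMV^T:M\text{ arbitrary}\}$, where $U,V$ collect the left and right vectors of $\Psi^k$. This corresponds to the formulas in [1, Appendix A].

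Our results hold for every choice of SVD and every way of breaking ties. We repeatedly use the normal equations: if $\mathcal H\succ0$, then $\widetilde Z^k$ is the unique matrix with

$$\widetilde Z^k\in L^k,\qquad \mathcal H(Z^\star-\widetilde Z^k)\perp L^k. \tag{2}$$

The atoms of a flat block $J$ of size $d$ have the form $u_iu_i^T$. The *part* of $J$ carried by some of them is $J'=d^{-1/2}\sum u_iu_i^T$, summed over those atoms. The matrix $J-J'$ annihilates the corresponding $u_i$.

## III. Main Results

**Definition 2.** $\delta_r(\mathcal A)$ is the least $\delta$ such that $\big|\|\mathcal AM\|_2^2-\|M\|_F^2\big|\le\delta\|M\|_F^2$ whenever $\operatorname{rank}M\le r$.

We first bound the constant in the theorem of [1].

**Theorem 1.** *There is an absolute constant $r_0$ such that the following holds for $r\ge r_0$. Fix any positive definite $Q_U,Q_V$ and any $r$-dimensional subspaces $\mathcal U,\mathcal V$. There are a matrix $X$ with these column and row spaces and an operator $\mathcal A$ with $\delta_{4r}(\mathcal B)\le0.615$ for which both versions give $X^k=X^3\ne X$ for all $k\ge3$.*

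Proof. See Appendix A.

**Remark 1.** The example is specific to matrices. A slight tilt of $m$ correct atoms creates an error of rank $2m$. Its singular values are small enough for about $2m$ spurious atoms to hide it from step 2.

We now turn to conditions on $\mathcal A$. For an isometry $\mathcal A$ and the weights (1), every rescaling of $\mathcal B$ has $\delta_1\ge(1-w^4)/(1+w^4)$. The hypothesis of [1] then requires $w>0.77$. The next theorem shows that some restriction of this kind is necessary.

**Theorem 2.** *Consider the span version with the weights (1) and $r\ge4$. There is an absolute constant $w_0>0$ such that, in each case below and for every $\delta>0$, some rank-$r$ matrix $X$ and some $\mathcal A$ with $\delta_{4r}(\mathcal A)\le\delta$ give*

$$\|X-X^k\|_F\ge\tfrac12\sigma_r(X)\quad\text{for all }k\ge2 .$$

*(a) $w\le1/3$. Here all principal angles between the priors and the subspaces of $X$ are below $\arctan 2w$.*

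*(b) $w\le w_0$. Here the priors equal the column and row spaces of $X$.*

Proof. See Appendices B and C.

**Remark 2.** For $\delta\le0.04$, ADMiRA recovers the same $X$ from the same data [2]. So weighting by a perfect prior can turn success into failure. In case (b), the iterates rotate forever at a fixed distance from $X$.

In Theorems 1 and 2, $X$ is ill-conditioned and the error is small relative to $\|X\|_F$. These theorems exclude convergence to $X$, but not approximate recovery. The next example loses the whole signal.

**Theorem 3.** *Consider the span version with the weights (1) and $r\ge2$. Suppose that $0<\delta<\sqrt3/2$ and*

$$2\delta^3>3\sqrt3\,w^2(1-\delta^2). \tag{3}$$

*There are a rank-$r$ matrix $X$ for which the priors are exact and an operator with $\delta_{4r}(\mathcal A)\le\delta$ such that $\langle X^k,X\rangle=0$ for all $k$.*

Proof. See Appendix D.

**Remark 3.** The two sides of (3) agree at $w=1$, $\delta=\sqrt3/2$. Hence an admissible $\delta$ exists for every $w<1$, and nuclear norm minimization recovers the resulting instance [7].

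The core version keeps a guarantee for all weights, and we can identify its order.

**Theorem 4.** *(a) Let $\chi=\operatorname{cond}(Q_U)\operatorname{cond}(Q_V)$, $\delta=\delta_{4r}(\mathcal A)<1$ and $\kappa=(1+\delta)/(1-\delta)$. If $\chi^2\kappa\delta<1$, then for every $X$ of rank at most $r$ the core version satisfies*

$$\|X-X^k\|_F\le\sqrt\kappa\,\rho^k\|X\|_F,\qquad \rho^2=1-\frac1{\chi^2\kappa}+\chi^2\kappa\delta^2<1 .$$

*(b) Take the weights (1) with $w\le1/3$, and let $\frac{27}4w^4\le\delta<1$. There are a rank-$r$ matrix $X$, with all principal angles equal to $\arccos\sqrt{2w^2/(1-w^2)}$, and an operator with $\delta_{4r}(\mathcal A)\le\delta$ for which both versions give $\langle X^k,X\rangle=0$ for all $k$.*

Proof. See Appendix E.

**Remark 4.** For the weights (1), $\chi=w^{-2}$. If $w\le1/3$, part (a) applies whenever $\delta\le0.97w^4$. The best threshold that holds for all priors therefore lies in $[0.97w^4,\,6.75w^4]$.

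**Remark 5.** The examples can be made undersampled. In suitable bases, each run stays in a $6r\times6r$ corner that is invariant under $\mathcal A^*\mathcal A$. Let $\mathcal P$ project onto this corner, and replace $\mathcal A$ by $M\mapsto(\mathcal A\mathcal PM,\ \mathcal G(M-\mathcal PM))$. The iterates do not change. If $\operatorname{rank}M\le4r$, then $\operatorname{rank}(M-\mathcal PM)\le8r$. A normalized Gaussian $\mathcal G$ with $C(\delta)nr$ rows has $\delta_{8r}(\mathcal G)\le\delta$ with positive probability [11]. So $36r^2+C(\delta)nr$ measurements suffice. For Theorem 1, apply this to $\mathcal B$.

## IV. Numerical Values

The first experiment in [1] uses $w=0.18/0.999$. At this weight, our formulas give the following.

| Version | Principal angles | Bound on $\delta_{4r}(\mathcal A)$ | Outcome | Theorem |
|---|---|---|---|---|
| span | below $20^\circ$ | any positive number | may not converge | 2(a) |
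| span | $0^\circ$ | $0.42$ | may lose the whole signal | 3 |
| both | about $75^\circ$ | $0.0072$ | may lose the whole signal | 4(b) |
| core | arbitrary | $0.001$ | always converges | 4(a) |

These are worst-case statements and do not conflict with success on random operators. The constant $w_0$ comes from the implicit function theorem, and we have not proved that it is as large as this $w$. The exact threshold for ADMiRA also remains open.

## Appendix A: Proof of Theorem 1

It suffices to construct $Z^\star$ and $\mathcal H$ with $\|\mathcal H-\mathcal I\|\le0.615$. The iteration commutes with orthogonal changes of basis on either side, so we can move the subspaces of $Z^\star$ to $Q_U\mathcal U$ and $Q_V\mathcal V$. We then take $\mathcal B=\operatorname{vec}\circ\mathcal H^{1/2}$ and $\mathcal A(M)=\mathcal B(Q_UMQ_V)$.

*Construction.* Let $m=r-2$ and $\varepsilon=1/m$. Asymptotic notation refers to $m\to\infty$. On the first $2m$ coordinates put

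$$A_1=\frac1{\sqrt m}\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad T=\frac1{\sqrt{m(2+\eta^2)}}\begin{bmatrix}0&I\\I&\eta I\end{bmatrix},\qquad \eta\sqrt{2+\eta^2}=\varepsilon^3 .$$

Then $\varepsilon^{-3}A_1+T$ has rank $m$, and $\sigma_1(T)=(1+o(1))/\sqrt{2m}$.

On further disjoint coordinates place flat blocks $J$ and $J_0$ of sizes $2m+2$ and $m+4$, and flat blocks $A_2,C,Y$ of size one. These seven matrices are orthonormal and use $5r-1$ coordinates.

Let $\mathcal S$ vanish on the orthogonal complement of $T,J,C,Y$. In that ordered basis, let it be the symmetric orthogonal matrix

$$\frac14\begin{bmatrix}0&2&-\sqrt2&\sqrt{10}\\2&2&2\sqrt2&0\\-\sqrt2&2\sqrt2&-1&-\sqrt5\\\sqrt{10}&0&-\sqrt5&-1\end{bmatrix}.$$

Put $d=0.6149$, $\mathcal H_0=\mathcal I+d\mathcal S$, $V=T+0.7C$ and $N=J+2C+Y-\mathcal H_0V$. Define

$$Z^\star=\varepsilon^{-3}A_1+\varepsilon^{-1}A_2+V,\qquad \mathcal H=\mathcal H_0+\varepsilon J_0\odot(A_1+T)+\varepsilon A_2\odot N .$$

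Then $\operatorname{rank}Z^\star=r$, and $\|\mathcal H-\mathcal I\|\le d+O(\varepsilon)\le0.615$ for large $m$.

*The first two selections.* We have

$$G^1=\varepsilon^{-3}A_1+(\varepsilon^{-2}+\varepsilon)J_0+(\varepsilon^{-1}+O(\varepsilon))A_2+J+2C+Y .$$

Its $2r$ leading atoms are those of $A_1$ and $J_0$. In both versions, (2) gives $\widetilde Z^1=(\varepsilon^{-3}-\varepsilon\beta)A_1+\beta J_0$ with $\beta=\varepsilon/(1-\varepsilon^2)$. Pruning keeps $A_1$ and two atoms of $J_0$.

Next, $G^2=\varepsilon^{-1}A_2+J+2C+Y+O(\varepsilon)$ is block diagonal, and it is a multiple of $J$ on the block of $J$. Its leading atoms are $A_2,C,Y$ and $2m+1$ atoms of $J$.

*Induction.* Call iteration $k$ *regular* if, up to signs, $\Psi^k$ consists of all atoms of $A_1,A_2,C,Y$, at least $2m+1$ atoms of $J$, and possibly some atoms of $J_0$. Iteration 2 is regular.

In a regular iteration, let $J',J_0'$ be the parts of $J,J_0$ carried by $\Psi^k$. Solve least squares over the span of $A_1,A_2,C,Y,J',J_0'$. The resulting gradient lies in the span of $T$, $J-J'$ and $J_0-J_0'$. These are orthogonal to $L^k$ in both versions, so this solution is $\widetilde Z^k$.

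The matrix $F=T-d\mathcal ST$ satisfies $\mathcal H_0F=(1-d^2)T$ and $V-F\in\operatorname{span}(J,C,Y)$. It is therefore the least squares error for the operator $\mathcal H_0$ when $J'=J$. The two large terms of $Z^\star$ lie in $L^k$ and do not affect the error. Since $\mathcal H-\mathcal H_0=O(\varepsilon)$ and $\|J-J'\|_F=o(1)$,

$$\widetilde Z^k=\varepsilon^{-3}A_1+\varepsilon^{-1}A_2+\tfrac d2J'+\big(0.7-\tfrac{\sqrt2}4d\big)C+\tfrac{\sqrt{10}}4dY+o(1).$$

The coefficients of $C$ and $Y$ tend to $0.4826\ldots$ and $0.4861\ldots$. So pruning keeps $A_1,A_2,Y$ and discards the true atom $C$.

It follows that $G^{k+1}=\mathcal H_0(V-\frac{\sqrt{10}}4dY)+o(1)$, and that $G^{k+1}$ is a combination of the seven orthonormal matrices. Its coefficients on $T,J,C,Y$ tend to

$$\begin{aligned}g_T&=1-\tfrac{0.7\sqrt2}4d-\tfrac58d^2=0.6115\ldots,& g_C&=0.542\ldots,\\ g_J&=d\big(\tfrac12+\tfrac{0.7}{\sqrt2}\big)=0.6118\ldots,& g_Y&=-0.165\ldots.\end{aligned}$$

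The coefficients on $A_1,A_2,J_0$ are $O(\varepsilon)$, because the normal equations make the errors along $A_1,A_2$ of order $\varepsilon$.

Thus the first block of $G^{k+1}$ has spectral norm $(g_T+o(1))/\sqrt{2m}$, while all $2m+2$ singular values on the block of $J$ equal $(g_J+o(1))/\sqrt{2m}$. Since $g_J>g_T$, for large $m$ the $2r$ leading atoms are exactly those of $C,Y,J$.

Iteration $k+1$ is therefore regular, with $J'=J$ and $J_0'=0$. Hence $Z^k$ is constant for $k\ge3$. It lacks the component $0.7C$ of $Z^\star$. ∎

## Appendix B: Reaching an Orbit from Zero

For the weights (1), choose bases in which both priors are the same coordinate subspace, and write $Q=Q_U=Q_V$. Put $K=w^{-2}$, $P=Q^{-2}$ and $\mathcal K(Z)=PZP$. An isometry $\mathcal A$ corresponds to $\mathcal H=\mathcal K$.

The *active block* consists of $s$ coordinates inside the prior and $s$ outside it. We show that a small perturbation of an isometry can steer the algorithm onto a given orbit in this block.

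**Lemma 1.** *Let $Z_\star$, of rank $s$, and a bounded sequence $(\widetilde U_j)_{j\ge0}$ be matrices on the active block, with $\sigma_s(\widetilde U_j)>\sigma_{s+1}(\widetilde U_j)$. Let $U_j$ be the rank-$s$ truncation of $\widetilde U_j$, and put $E_j=Z_\star-U_j$ and $F_j=Z_\star-\widetilde U_j$. Suppose that, for all $j\ge0$ and all choices of SVD:*

*(i) $\sigma_{2s}(\mathcal KE_j)$ is bounded away from zero.*

*(ii) $\widetilde U_{j+1}$ lies in the span of the atoms of $U_j$ and $\mathcal KE_j$, and $\mathcal KF_{j+1}$ is orthogonal to these atoms.*

*(iii) $\widetilde U_0$ has rank $2s$, its atoms are orthogonal to $\mathcal KF_0$, and $\langle\widetilde U_0,F_0\rangle\ne0$.*

*(iv) A fixed matrix $M$ on the active block has $\langle M,E_j\rangle=1$ and $\langle M,F_{j+1}\rangle=0$.*

*Let $r\ge s+2$ and $\delta>0$. Then $Z_\star$ can be completed to a rank-$r$ matrix $Z^\star$ by diagonal entries on the other prior coordinates so that, for some $\mathcal A$ with $\|\mathcal A^*\mathcal A-\mathcal I\|\le\delta$, the span version gives $Z^\star-Z^{j+2}=E_j$ for all $j\ge0$.*

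*Proof.* On the other prior coordinates, place flat blocks $A_1,A_2$ of sizes $r-s-1$ and $1$. Outside both the prior and the active block, place flat blocks $B,J_1,J_2$ of sizes $1,2r,2r$. The operator $\mathcal K$ multiplies $A_1,A_2$ by $K^2$ and acts as the identity on the last three blocks.

Put $c=\langle F_0,\mathcal KF_0\rangle/\langle\widetilde U_0,F_0\rangle\ne0$ and $N=\mathcal KZ_\star-c\widetilde U_0$. By (iii), $\langle N,F_0\rangle=0$. For small $\varepsilon>0$, define

$$\begin{aligned}\mathcal H&=\mathcal K+\varepsilon^2A_1\odot(2B+J_1)+\varepsilon A_2\odot B+\varepsilon^3B\odot N+\varepsilon^2J_2\odot M,\\ Z^\star&=\varepsilon^{-7}A_1+aA_2+Z_\star,\end{aligned}$$

where

$$a=\varepsilon^{-4}-2\varepsilon f-\varepsilon^2\langle N,Z_\star\rangle,\qquad f=\frac{2\varepsilon^{-1}}{K^2-\varepsilon^4(r+s)/(2r)} .$$

The operator $\mathcal A(\cdot)=\operatorname{vec}\mathcal H^{1/2}(Q\cdot Q)$ satisfies $\mathcal A^*\mathcal A=\mathcal I+O(\varepsilon)$. All matrices below are block diagonal.

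*Iteration 1.* We have $G^1=K^2\varepsilon^{-7}A_1+\varepsilon^{-5}(2B+J_1)+O(\varepsilon^{-4})$, and the remainder vanishes on the blocks of $A_1$ and $J_1$. The algorithm selects the atoms of $A_1$ and $B$, and $r+s$ atoms of $J_1$ carrying a part $J_1'$. By the choice of $f$ and $a$, (2) holds for

$$\widetilde Z^1=(\varepsilon^{-7}-f)A_1+\varepsilon^{-3}B+\varepsilon^2fJ_1' .$$

Pruning replaces $J_1'$ by a part $J_1''$ of rank $s$.

*Iteration 2.* Now

$$G^2=(K^2a-\varepsilon^{-2})A_2+c\widetilde U_0+\varepsilon^2f(J_1-J_1'')+O(\varepsilon^2)J_2+O(\varepsilon^3)A_1 .$$

The third term has order $\varepsilon$ and rank $2r-s$. So the selected atoms are $A_2$, all atoms of $\widetilde U_0$, and atoms in the block of $J_1$.

Hence $Z^\star-F_0\in L^2$. The matrix $\mathcal HF_0=\mathcal KF_0+\varepsilon^2\langle M,F_0\rangle J_2$ is orthogonal to $L^2$ by (iii). Therefore $\widetilde Z^2=Z^\star-F_0$ and $Z^2=Z^\star-E_0$.

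*Later iterations.* If $Z^\star-Z^{j+2}=E_j$, then (iv) gives

$$G^{j+3}=\mathcal KE_j+\varepsilon^2J_2+O(\varepsilon^3)B,$$

uniformly in $j$. By (i), the algorithm selects all atoms of $\mathcal KE_j$ and $2r-2s$ atoms of $J_2$. It does not select $B$.

By (ii) and (iv), $Z^\star-F_{j+1}$ lies in $L^{j+3}$, and $\mathcal HF_{j+1}=\mathcal KF_{j+1}+O(\varepsilon^3)B$ is orthogonal to $L^{j+3}$. Pruning gives $Z^{j+3}=Z^\star-E_{j+1}$. ∎

## Appendix C: Proof of Theorem 2

We verify the hypotheses of Lemma 1. Let $X_\star=Q^{-1}Z_\star Q^{-1}$. The completion in the lemma adds only zero principal angles, and $\sigma_r(X)\le\sigma_s(X_\star)$.

### Part (a)

Let $s=1$, and note that $K\ge9$. Choose an orthonormal basis $e_1,e_2$ of the active block in which the prior direction is $(\sin\psi,\cos\psi)$, where $\tan\psi=\tau=3/(2K)\le1/6$. Then

$$P=\begin{bmatrix}p&b\\b&q\end{bmatrix},\qquad 0<p<q,\qquad \frac pb=\frac{4K+9}{6(K-1)}\in\Big(\frac23,\frac{15}{16}\Big],\qquad 0<\frac bq<\tau .$$

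Define

$$E=P^{-1}\operatorname{diag}(b^2,q^2)P^{-1},\qquad \frac1\alpha=(E^{-1})_{11}=\frac{p^2}{b^2}+\frac{b^2}{q^2}<1 .$$

The matrix $Z_\star=E-\alpha e_1e_1^T$ is positive semidefinite of rank one, and its range is spanned by $Ee_2$.

Take $\widetilde U_j=\operatorname{diag}(-\alpha,1)$ for all $j$. Then $U_j=-\alpha e_1e_1^T$, $E_j=E$, and

$$\mathcal KE_j=\begin{bmatrix}b^2&0\\0&q^2\end{bmatrix},\qquad \mathcal KF_j=-bq\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \langle\widetilde U_0,F_0\rangle=\frac{2b^2q}{K^2}(p-\alpha q)<0 .$$

This gives (i)–(iii). Condition (iv) holds because the constant matrices $E_j$ and $F_j$ are linearly independent.

The range of $X_\star$ is spanned by $Q(-b^3,pq^2)^T$. The vector $(-b^3,pq^2)$ makes the angle $\psi+\xi$ with the prior, where $\tan\xi=b^3/(pq^2)\le\frac32\tau^2\le\tau/4$. Hence $\tan(\psi+\xi)<1.26\tau<2w^2$. Applying $Q$ multiplies this tangent by $1/w$, which proves the angle bound.

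Finally, $X_\star\succeq0$ and $Q^{-1}U_jQ^{-1}\preceq0$, so the error is at least $\sigma_1(X_\star)$. ∎

### Part (b)

We work in $\mathbb C^{2\times2}$ with real spans, the inner product $\operatorname{Re}\operatorname{tr}(M^HN)$, and atoms $uv^H$. Identifying $\mathbb C$ with $\mathbb R^2$ then gives a real example with $s=2$.

This passage does not depend on the choice of real SVD. A simple complex singular pair $(u,v)$ gives real singular pairs of the form $(e^{i\vartheta}u,e^{i\vartheta}v)$. The two real atoms in any SVD sum to the real form of $uv^H$. Each has inner product $\operatorname{Re}(u^HRv)$ with the real form of a complex matrix $R$. So the span and orthogonality conditions of Lemma 1 carry over.

Those conditions are unaffected by scaling $\mathcal K$, so take $P=\operatorname{diag}(1,\lambda)$ with $\lambda=w^2$. For unknowns $\tau>0$ and $\nu\in\mathbb C\setminus\mathbb R$, write

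$$[z_1,z_2,z_3]=\begin{bmatrix}z_1&\sqrt\tau z_2\\\sqrt\tau z_2&\tau z_3\end{bmatrix},\qquad \zeta=1+\nu,\qquad t=\lambda\tau .$$

Let $Z_\star=[\zeta,0,0]$, so that the prior is exact, and let $U=[1,1,1]$.

*One iteration from $U$.* Put

$$G=\mathcal K(Z_\star-U)=[\nu,-\lambda,-\lambda^2],\qquad S=t^2|\zeta|^2G^{-H}=\zeta\,[t^2,-t,-\bar\nu].$$

For small $\lambda>0$, the matrix $G$ is invertible and has distinct singular values. Its two atoms therefore have the same real span as $G$ and $S$.

The least squares solution is thus $\widetilde U=\alpha U+\beta G+\gamma S$ with real coefficients. Writing $Z_\star-\widetilde U=[f_1,f_2,f_3]$, the normal equations are

$$\begin{aligned}\operatorname{Re}(f_1+2tf_2+t^2f_3)&=0,\\ \operatorname{Re}(\bar\nu f_1-2\lambda tf_2-\lambda^2t^2f_3)&=0,\\ \operatorname{Re}\big(\bar\zeta(f_1-2f_2-\nu f_3)\big)&=0 .\end{aligned} \tag{4}$$

The third equation has been divided by $t^2$. This linear system for $\alpha,\beta,\gamma$ remains nonsingular at $\lambda=0$, where its solution is

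$$\alpha=\beta=1,\qquad \gamma=\frac{\operatorname{Re}\zeta+|\zeta|^2}{|\zeta|^2|\nu|^2},\qquad \widetilde U=[\zeta,\,1,\,1-\gamma\zeta\bar\nu]. \tag{5}$$

Hence $\widetilde U=:[u_1,u_2,u_3]$ is a smooth function of $(\nu,\tau,\lambda)$ near $\lambda=0$.

*A rotating solution.* We seek $\omega,\mu$ with $|\omega|=1$ and $|\mu|<1$ such that

$$\widetilde U=[1,\omega,\omega^2]+\mu\,[\tau,-\omega,\omega^2/\tau]. \tag{6}$$

The two brackets equal $vv^T$ for $v=(1,\omega\sqrt\tau)$ and $v=(\sqrt\tau,-\omega)$. These vectors are orthogonal in $\mathbb C^2$ and have equal length. So (6) implies that the rank-one truncation of $\widetilde U$ is $DUD$, where $D=\operatorname{diag}(1,\omega)$.

Set $\mu=(u_1-1)/\tau$ and $\omega=u_2/(1-\mu)$. Then (6) with $|\omega|=1$ amounts to three real equations in $(\nu,\tau)$:

$$|u_2|^2=|1-\mu|^2,\qquad u_2^2\,\frac{1+\mu/\tau}{(1-\mu)^2}-u_3=0 . \tag{7}$$

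We solve them at $\lambda=0$, where $\nu=\tau\mu$. The first equation defines the smooth surface $|1-\mu|=1$. On it, $h=|\mu|^2=2\operatorname{Re}\mu$ and $\tau$ are local coordinates, and

$$1-\mu=-\mu/\bar\mu,\qquad \bar\mu=h-\mu,\qquad \mu^2=h(\mu-1).$$

Multiplying the second equation by $\mu/\bar\mu$ gives

$$h\,(1+1/\tau-\gamma\tau^2)+\mu\,\big(\gamma\tau(1+\tau h)-2-1/\tau\big)=0 .$$

Since $\mu$ is not real, both coefficients vanish. Equivalently,

$$\gamma=\frac{1+\tau}{\tau^3},\qquad h=\frac{2\tau^2-1}{\tau^2+\tau}.$$

For this $h$ we have $|\zeta|^2=2\tau^2$, $\operatorname{Re}\zeta=1+\tau h/2$ and $|\nu|^2=\tau^2h$. By (5), the condition on $\gamma$ becomes

$$4\tau^3+2\tau^2-6\tau-5=0 .$$

This cubic has a simple root in $(1.3,\,4/3)$, and there $0.79<h<1$. The resulting $\mu$ is nonreal and has modulus below one.

Each reduction above was an invertible smooth operation on the equations or the elimination of one coordinate. Since the final root is simple, the Jacobian of (7) is nonsingular. The implicit function theorem gives a nearby solution, with $|\mu|<1$, for every sufficiently small $\lambda>0$.

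The map $Z\mapsto DZD$ fixes $Z_\star$, commutes with $\mathcal K$, and carries atoms to atoms. Therefore

$$U_j=D^jUD^j,\qquad \widetilde U_{j+1}=D^j\widetilde UD^j$$

satisfy (i) and (ii).

*Condition (iv).* As $\lambda\to0$, we have $f_2\to-1$. So (4) gives $\operatorname{Re}f_1=2t(1+o(1))$ and $\operatorname{Re}(\bar\nu f_1)=O(\lambda t)$. Hence $f_1$ and $\nu$ are linearly independent over $\mathbb R$. They are the $(1,1)$ entries of every $F_{j+1}$ and every $E_j$, respectively. A matrix $M$ supported on that entry satisfies (iv).

*Condition (iii).* Take $\widetilde U_0=U+\mu_0W$, where $W=[\tau,-1,1/\tau]$. We need $\mathcal KF_0$ to be orthogonal to $U$ and $\mu_0W$. At $\lambda=0$, these conditions read

$$\operatorname{Re}(\nu-\tau\mu_0)=0,\qquad \operatorname{Re}\big(\bar\mu_0(\nu-\tau\mu_0)\big)=0 .$$

They are solved by $\mu_0=\nu/\tau$, and the Jacobian is nonsingular because $\nu$ is not real. The solution persists for small $\lambda$, with $0<|\mu_0|<1$. So $\widetilde U_0$ is invertible and truncates to $U$. Moreover,

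$$\langle\widetilde U_0,F_0\rangle\to-2\tau|1-\mu_0|^2-|\tau+\mu_0|^2<0 .$$

Lemma 1 now applies. The $(1,1)$ entry alone gives $\|X-X^k\|_F/\sigma_r(X)\ge\sqrt2|\nu|/|\zeta|$. As $\lambda\to0$, this bound tends to $\sqrt h>1/2$. ∎

## Appendix D: Proof of Theorem 3

We use the original coordinates. Let $A$ and $Y$ be flat blocks of size $r$, inside and outside the prior respectively. Let $C$ be a skew-symmetric matrix of unit Frobenius norm on the block of $A$. With $a=\delta\sqrt{2/3}$ and $b=\delta/\sqrt3$, set

$$X=A-aC,\qquad \mathcal A^*\mathcal A=\mathcal I+A\odot(aC+bY).$$

The matrix $X$ is invertible on the prior block, so the prior is exact. Also $\|\mathcal A^*\mathcal A-\mathcal I\|=\delta$.

We have $\mathcal A^*\mathcal AX=(1-a^2)A+bY$ with $1-a^2>b>0$. So the atoms of $A$ and $Y$ are selected. The least squares solution is $\xi A+\eta Y$, where

$$\xi=\frac{1-\delta^2}{1-b^2},\qquad \eta=\frac{a^2b}{1-b^2}.$$

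Indeed, $\mathcal A^*\mathcal A(X-\xi A-\eta Y)=-\xi aC$ is skew-symmetric, and hence orthogonal to every $uu^T$.

Pruning compares $w^2\xi$ with $\eta$, and (3) says that $\eta$ is larger. Thus $X^1=\eta Y$. Since $\mathcal A^*\mathcal A(X-\eta Y)=\xi(A+bY)$, every later iteration repeats the first. ∎

## Appendix E: Proof of Theorem 4

### Part (a)

Scale the weights so that $\chi^{-1}\|M\|_F\le\|Q_UMQ_V\|_F\le\|M\|_F$, and write $\|M\|_{\mathcal A}=\|\mathcal AM\|_2$. Let $L$ and $\widetilde X$ be $L^k$ and $\widetilde Z^k$ in the original coordinates. In the core version, $L$ contains both $X^{k-1}$ and $X^k$. Every matrix in $L+\mathbb RX$ has rank at most $4r$.

Put $E=X-X^{k-1}$, $F=X-\widetilde X$, $D=\widetilde X-X^{k-1}$ and $W=\widetilde X-X^k$. Since $\mathcal AF\perp\mathcal AL$,

$$\|X-X^k\|_{\mathcal A}^2=\|E\|_{\mathcal A}^2-\|D\|_{\mathcal A}^2+\|W\|_{\mathcal A}^2 . \tag{8}$$

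Let $G'$ be the selected rank-$2r$ truncation of $G^k$. As $\operatorname{rank}E\le2r$,

$$\|E\|_{\mathcal A}^2=\langle G^k,Q_UEQ_V\rangle\le\|G'\|_F\|E\|_F .$$

The matrix $S=Q_U^{-1}G'Q_V^{-1}$ lies in $L$, so

$$\|G'\|_F^2=\langle\mathcal AE,\mathcal AS\rangle=\langle\mathcal AD,\mathcal AS\rangle\le\chi\sqrt{1+\delta}\,\|D\|_{\mathcal A}\|G'\|_F .$$

Together these give $\|D\|_{\mathcal A}^2\ge\|E\|_{\mathcal A}^2/(\chi^2\kappa)$.

The orthogonal projection $\mathcal P_L$ multiplies by a projection on each side, so $\operatorname{rank}\mathcal P_LX\le r$. Optimality of the weighted truncation gives

$$\|W\|_F\le\chi\|\widetilde X-\mathcal P_LX\|_F=\chi\|\mathcal P_LF\|_F .$$

By the isometry bound on the subspace $L+\mathbb RX$,

$$\|\mathcal P_LF\|_F^2=\langle F,\mathcal P_LF\rangle-\langle\mathcal AF,\mathcal A\mathcal P_LF\rangle\le\delta\|F\|_F\|\mathcal P_LF\|_F .$$

Since $\|F\|_{\mathcal A}\le\|E\|_{\mathcal A}$, we obtain $\|W\|_{\mathcal A}^2\le\chi^2\kappa\delta^2\|E\|_{\mathcal A}^2$. Substituting both bounds in (8) and iterating proves the claim. ∎

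### Part (b)

First let $r=1$. Use three coordinates, with $Q=\operatorname{diag}(w,1,1)$ and $K=w^{-2}\ge9$. Let $u=(\cos\theta,\sin\theta,0)$ with $\cos^2\theta=2/(K-1)$, and set

$$X=uu^T,\qquad Y=e_3e_3^T,\qquad \mathcal A^*\mathcal A=\mathcal I+\delta\,X\odot Y .$$

Let $v=Q^{-2}u/\|Q^{-2}u\|_2$. From $u^TQ^{-2}u=3$ and $u^TQ^{-4}u=2K+3$, we get

$$c:=(u^Tv)^2=\frac9{2K+3},\qquad \|Qv\|_2^2=\frac c3 .$$

Suppose that $\mathcal A^*\mathcal A(X-X^{k-1})=g_1X+g_2Y$ with $g_1>g_2>0$, and that $X^{k-1}$ is a multiple of $Y$. This holds for $k=1$. In the original coordinates, the selected atoms are then multiples of $vv^T$ and $Y$.

In both versions the least squares solution is $\xi vv^T+\eta Y$, where $\xi=c(1-\delta\eta)$ and $\eta=\delta(1-c\xi)$. That is,

$$\xi=\frac{c(1-\delta^2)}{1-c^2\delta^2},\qquad \eta=\frac{\delta(1-c^2)}{1-c^2\delta^2}.$$

Pruning keeps $Y$ when $\eta>\xi c/3$. This is the inequality

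$$\frac\delta{1-\delta^2}>\frac{27}{4(K^2+3K-18)},$$

which holds because $\delta\ge27/(4K^2)$ and $K\ge9$. Hence $X^k=\eta Y$. Moreover, $\mathcal A^*\mathcal A(X-\eta Y)=(1-\delta\eta)X+(\delta-\eta)Y$ has the required form, which closes the induction.

For general $r$, replace $Q$ by $Q\otimes I_r$, and replace $X$, $Y$ and $vv^T$ by their tensor products with $I_r/\sqrt r$. The same equations apply. ∎
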